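# Uncomputable Extremal Values and Extremal Distributions under Two Prescribed Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what can be computed in robust inference when a prior on the unit square is specified only through its two uniform marginals. Lower prior expectations of bounded semialgebraic functions are always computable. Lower posterior probabilities need not be: for semialgebraic events and likelihoods, they are exactly the upper semicomputable numbers in $[0,1]$. Extremal priors can be uncomputable even for polynomial objectives. We construct an integer polynomial in two variables whose expectation is minimised by no computable prior. Equivalently, a Monge–Kantorovich problem on the unit interval, with polynomial cost and uniform marginals, can have no computable optimal plan. No algorithm can even tell nearly comonotone extremal priors from nearly countermonotone ones. We also characterise the sharp Fréchet bounds that arise when the prior is confined to an algebraic curve.

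## 1. Introduction

Suppose a prior for two parameters is known only through its marginals. Let $K:=[0,1]^2$, and let $\mathcal D$ be the set of Borel probability measures on $K$ under which both coordinates $X,Y$ are uniform. Let $f,g:K\to[0,\infty)$ be bounded Borel functions, with $\mathbb E_{\mathbb P}[g]>0$ for some $\mathbb P\in\mathcal D$. We study

$$
\phi^*(f,g):=\inf\left\{\frac{\mathbb E_{\mathbb P}[f]}{\mathbb E_{\mathbb P}[g]}:\ \mathbb P\in\mathcal D,\ \mathbb E_{\mathbb P}[g]>0\right\}.\tag{1}
$$

A prior attaining the infimum is *extremal*. When $g$ is a likelihood and $f=g\mathbf 1_A$, (1) is the lower posterior probability of $A$ over the class of Lavine, Wasserman and Wolpert (1991). Priors that make the data impossible are discarded, as in the regular extension of Walley (1991). When $g\equiv1$, (1) is the Monge–Kantorovich problem on the interval, which includes the Fréchet bounds on probabilities of events (see Kellerer, 1984; Côté and Wang, 2026).

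Salako and Muhammad (2026) develop a framework for finding both the value of such problems and the places where extremal priors put their mass. Under finitely many constraints they locate the support by fixed-point conditions. Under several marginals their results stop at three points. Their error bound for the value needs $g$ to be bounded away from zero (their Proposition 2.6). Their general construction of extremal priors uses compactness and has no rate (their Theorem 3.4). Event constraints are combined with only one marginal (their Proposition 2.5).

We show that no method can get past any of these three points, even with two uniform marginals. **i)** Without a lower bound on the likelihood, lower posterior probabilities range over exactly the upper semicomputable numbers (Theorem 2.7). **ii)** For one fixed polynomial objective and every positive continuous likelihood, all extremal priors are uncomputable (Theorem 2.8). Even their sign of dependence cannot be found from the polynomial (Theorem 3.2). **iii)** After one algebraic support constraint is added, the sharp lower bound on the probability of a quadrant can be any lower semicomputable number in $(0,\frac12)$ (Theorem 3.1).

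Published hardness results for marginal problems concern running time as the dimension or the number of marginals grows (Altschuler and Boix-Adserà, 2021; Taşkesen et al., 2022). Uncomputable optimisers and conditional distributions are known when the data are arbitrary computable functions, reals or measures (Specker, 1959; Ackerman, Freer and Roy, 2019; Lee, Boche and Kutyniok, 2023). In those settings a computation can be placed directly in the data. Here the data are finitely many polynomials in two variables. The form of our characterisations follows Hochman and Meyerovitch (2010); see Chen (2026) and Li and Liu (2026) for recent universality theorems in other extremal problems.

Having only two marginals is the main obstacle. Finite three-way transport problems already encode all linear programs (De Loera and Onn, 2006). Two-way problems are network flows, in which mass can be routed but not copied.

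Section 2 converts flow networks into instances of (1) and states the main theorems. Section 3 applies the construction to Boole–Fréchet bounds and to extremal dependence. Section 4 examines the hypotheses. Proofs are in the appendices.

## 2. Methodology

The argument has three stages. We run a Turing machine on the decimal expansion of a real number that travels through a network. We then enforce the machine's digit tests by conservation of mass alone. Finally, we draw the network as an algebraic curve in $K$.

Semialgebraic sets and functions are always defined over $\mathbb Q$, so they have finite descriptions. For $Z\subseteq K$, write $\mathcal D_Z:=\{\mathbb P\in\mathcal D:\mathbb P(Z)=1\}$.

**Definition 2.1** (*Computability*). A real number is *upper* (*lower*) *semicomputable* if it is the limit of a computable non-increasing (non-decreasing) sequence of rationals. It is *computable* if it is both. A prior is *computable* if an algorithm evaluates its distribution function at rational points to any requested accuracy.

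### 2.1 Flow Formulations of (1)

For a digit $d$, let $S_d:=\bigcup_{j\geqslant0}(10j+d,\,10j+d+1)$. We identify integrable functions with the measures they define.

**Definition 2.2** (*Networks and flows*). A *network* is a finite directed multigraph, with loops allowed, carrying the following data.

- Each arc $e$ has an open interval $J_e\subseteq(0,\infty)$ with rational or infinite endpoints, and an increasing affine map $F_e:J_e\to(0,\infty)$ with rational coefficients. It may also carry a *digit test* $d$, provided $S_d\subseteq J_e$.
- Each node $v$ has a *supply* $b_v$. This is a finite sum of terms $c\mathbf 1_{(0,1)}(x)$ and $c(x+j)^{-2}\mathbf 1_J(x)$, with $c\in\mathbb Q$, $j$ a positive integer, and $J$ an interval as above. We require $\sum_v\int b_v=0$.
- A *unit arc* is an untested arc whose map is the identity on $(0,1)$. One unit arc $e^*$ is *marked*.

A *flow* $\psi=(\psi_e)$ is a family of non-negative integrable functions, where $\psi_e$ vanishes outside $J_e$, and outside $S_d$ if $e$ carries the test $d$. Put

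$$
\mathrm{out}_v:=\sum_{e\text{ leaves }v}\psi_e,\qquad \mathrm{in}_v:=\sum_{e\text{ enters }v}(F_e)_\#\psi_e,\qquad \delta(\psi):=\sum_v\|\mathrm{out}_v-\mathrm{in}_v-b_v\|_1 .
$$

We call $\delta(\psi)$ the *defect*, and its summands the defects at the nodes. The flow is *exact* if $\delta(\psi)=0$. It is *$C$-light* if $\psi_{e^*}\leqslant1$ and $\psi_e(x)\leqslant C(1+x)^{-3}$ for all $e$.

**Proposition 2.3** (Removal of digit tests). *From a network $\mathcal N$ and a rational $C>0$ one can compute a network $\mathcal N'$ without tests that contains the nodes and untested arcs of $\mathcal N$. There is a map from flows $\psi'$ of $\mathcal N'$ to flows $\psi$ of $\mathcal N$, leaving the flow on those arcs unchanged, such that:*

1. *$\delta(\psi)\leqslant2\delta(\psi')$;*
2. *every exact $C$-light flow of $\mathcal N$ is the image of an exact flow whose components are at most $2C(1+x)^{-2}$.*

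*Proof.* See Appendix A. ∎

**Remarks:** The set $S_d$ has infinitely many components, so no semialgebraic condition describes it. The proof introduces an auxiliary demand that can be met only by saturating the tested arc at every point outside $S_d$. Capacities are expressed through supplies by a standard device (*cf.* Wagner, 1959).

**Proposition 2.4** (Algebraic realisation). *Given a network and rationals $C>0$ and $\varepsilon\in(0,1)$, one can compute a nonzero $p\in\mathbb Z[x,y]$, with zero set $Z$ in $K$, and positive rationals $N,c_0,c_1$ with $c_0<\varepsilon$ and $c_0+c_1>\frac12-\varepsilon$. There is a map $\mathbb P\mapsto\psi^{\mathbb P}$ from $\mathcal D$ to flows with the following properties.*

**(R1)** *$\delta(\psi^{\mathbb P})\leqslant4N\,\mathbb P(K\setminus Z)$.*

**(R2)** *Every exact $C$-light flow equals $\psi^{\mathbb P}$ for some $\mathbb P\in\mathcal D_Z$.*

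**(R3)** *For the unit arcs $e$ one can compute pairwise disjoint open rational rectangles $R_e$ and functions $\chi_e\in\mathbb Q(x)$, with $\chi_e(X)\in[0,1]$ on $Z\cap R_e$, such that for every bounded Borel $h$,*

$$
\int h\,\psi_e^{\mathbb P}=N\,\mathbb E_{\mathbb P}\big[h(\chi_e(X))\mathbf 1_{Z\cap R_e}\big].
$$

**(R4)** *Let $\mathbb P\in\mathcal D_Z$ and $\theta:=\int\psi^{\mathbb P}_{e^*}$. Then $\mathbb P(X\leqslant\frac12<Y)=c_0+c_1\theta$. If $\theta=0$, then $\mathbb P(|X-Y|\leqslant\varepsilon)\geqslant1-\varepsilon$. If $\theta=1$, then $\mathbb P(|X+Y-1|\leqslant\varepsilon)\geqslant1-\varepsilon$.*

*Proof.* See Appendix B. ∎

**Remark:** Unused mass is placed on a diagonal line, as in Orden's (1956) reduction of transhipment to transport. The additional work is to end each arc at the right place using polynomial equations alone.

We use the following standard encoding of machines by real numbers (see Moore, 1990; Koiran, Cosnard and Garzon, 1994). Consider a deterministic one-tape Turing machine with symbols $0,\dots,9$ and cells indexed by $\mathbb Z$. Halting states have no instructions, and every other state has one instruction for each digit. If the tape $(s_i)$ is zero far to the left and the head is at cell $h$, define the *register*

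$$
x:=\sum_i s_i10^{h-i}.
$$

We ignore rational registers, which form a null set. The head reads $d$ exactly when $x\in S_d$. An instruction that replaces $d$ by $d'$ and moves $j\in\{-1,0,1\}$ cells to the right acts as $x\mapsto10^j(x-d+d')$. The machine is therefore part of a network, with a node for each state and a tested arc, with domain $(d,\infty)$, for each instruction. A *configuration* is a state together with a register. On *input* $\omega\in(0,1)$, the machine starts with $h=0$ and $x=\omega$.

For $\omega=0.\omega_1\omega_2\ldots$, define the *label* $t(\omega):=0.\omega_1\omega_2\omega_4\omega_8\ldots$. It is uniform when $\omega$ is. A *decimal interval* is the open interval of numbers in $(0,1)$ whose expansions begin with a given finite word.

**Proposition 2.5** (Programmable flows). *Let a program enumerate two lists of decimal intervals, with unions $U_0$ and $U_1$. From the program one can compute a network and a constant $C$ such that, for a function $a$ on $(0,1)$, the following are equivalent:*

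1. *$a=\psi_{e^*}$ for an exact flow $\psi$;*
2. *$a=\psi_{e^*}$ for an exact $C$-light flow $\psi$;*
3. *$a=\bar a\circ t$ a.e., where $\bar a:(0,1)\to[0,1]$ is Borel, $\bar a=0$ a.e. on $U_0$, and $\bar a=1$ a.e. on $U_1$.*

*Proof.* See Appendix C. ∎

**Remarks:** A long computation fits only on a very small set of inputs, so by itself it affects very little mass. The proof makes $a$ invariant under an odometer, and ergodicity then spreads the effect to all inputs with the same label. Ambrosio and Pratelli (2003) use an irrational rotation in a similar way to make a transport problem rigid.

### 2.2 Extremal Values and Extremal Priors for (1)

Write $V(h):=\inf_{\mathbb P\in\mathcal D}\mathbb E_{\mathbb P}[h]$. Then $r\mapsto V(f-rg)$ is the residual on which Dinkelbach's (1967) method and related algorithms for posterior bounds are based (see Cozman, 1999).

**Proposition 2.6** (Computable residuals).

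1. *$V(h)$ can be computed to any accuracy from a description of the bounded semialgebraic function $h$.*
2. *For semialgebraic $f,g$, the value $\phi^*(f,g)$ is upper semicomputable. It is computable if $V(g)>0$.*
3. *Let $Z$ be the zero set in $K$ of $p\in\mathbb Z[x,y]$, with $\mathcal D_Z\neq\varnothing$, and let $R$ be a rational rectangle. Then $\min_{\mathcal D_Z}\mathbb P(R)$ is lower semicomputable and $\max_{\mathcal D_Z}\mathbb P(R)$ is upper semicomputable, uniformly in $p$ and $R$.*

*Proof.* See Appendix D. ∎

The first main theorem shows that upper semicomputability is the only restriction on a lower posterior probability.

**Theorem 2.7** (Extremal values). *For $r\in[0,1]$, the following are equivalent:*

1. *$r=\phi^*(L\mathbf 1_A,L)$ for a semialgebraic event $A\subseteq K$ and a semialgebraic likelihood $L:K\to[0,1]$;*
2. *$r$ is upper semicomputable.*

*Proof.* See Appendix E. ∎

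**Remarks:** For example, $r$ can be $1-\Omega$, where $\Omega$ is Chaitin's (1975) halting probability. By Proposition 2.6, all the prior bounds in such a model are computable, so computability is lost in conditioning. The residual is computable too. In our construction it vanishes on $[0,r]$ and is negative beyond $r$, and no algorithm can locate the point where it leaves zero.

The second main theorem concerns a smooth problem whose value is known exactly.

**Theorem 2.8** (Extremal priors). *There is a polynomial $p\in\mathbb Z[x,y]$ with the following property. For every continuous $g:K\to(0,\infty)$, Problem (1) with $f=p^2g$ has value $0$ and has extremal priors, but none of them is computable.*

*In particular, no optimal coupling of two uniform distributions on $[0,1]$ for the cost $p^2$ is computable.*

*Proof.* See Appendix F. ∎

**Remark:** Consequently, no numerical scheme for this one objective can produce priors that converge to an extremal prior with computable error bounds. This covers product-cell discretisation, entropic regularisation, and the moment hierarchies for polynomial costs studied by Mula and Nouy (2022).

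## 3. Applications

### 3.1 Generalised Boole–Fréchet Bounds under a Support Constraint

When finitely many event probabilities are prescribed, the sharp bounds on a Boolean combination of the events solve linear programs (Hailperin, 1965). Rational data therefore give rational bounds. Suppose instead that we prescribe two uniform marginals and one polynomial relation between the variables.

**Theorem 3.1.** *Let $0<\alpha\leqslant\beta<\frac12$. There is a polynomial $p\in\mathbb Z[x,y]$ such that*

$$
\Big\{\mathbb P\big(X\leqslant\tfrac12<Y\big):\ \mathbb P\in\mathcal D,\ \mathbb P\big(p(X,Y)=0\big)=1\Big\}=[\alpha,\beta]
$$

*if and only if $\alpha$ is lower semicomputable and $\beta$ is upper semicomputable.*

*Proof.* See Appendix G. ∎

**Remark:** The sharp lower bound can thus be $\Omega/2$. In particular, Propositions 2.5 and 2.6 of Salako and Muhammad (2026) cannot be merged into a scheme with computable error bounds that allows two marginals together with arbitrary algebraic event constraints.

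### 3.2 Comonotone and Countermonotone Extremal Priors

In many classical problems the extremal prior lies on the diagonal or the anti-diagonal, and inspection of the objective shows which. The basket option in Theorem 3.6 of Salako and Muhammad (2026) is an example. For general polynomials, even an approximate form of this distinction is out of reach.

Take $g\equiv1$. Call a non-negative $f\in\mathbb Z[x,y]$ *$\varepsilon$-comonotone* if all its extremal priors satisfy $\mathbb P(|X-Y|\leqslant\varepsilon)\geqslant1-\varepsilon$. Call it *$\varepsilon$-countermonotone* if they all satisfy $\mathbb P(|X+Y-1|\leqslant\varepsilon)\geqslant1-\varepsilon$.

**Theorem 3.2.** *Fix a rational $\varepsilon\in(0,\frac18)$. No algorithm halts on all non-negative $f\in\mathbb Z[x,y]$ with $\phi^*(f,1)=0$, returns $0$ on the $\varepsilon$-comonotone ones, and returns $1$ on the $\varepsilon$-countermonotone ones.*

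*Proof.* See Appendix G. ∎

**Remark:** On $\mathcal D$, the quantity $\mathbb E|X-Y|$ lies in $[0,\frac12]$. At extremal priors it is at most $2\varepsilon$ for the first class and at least $\frac12-2\varepsilon$ for the second. Suppose an algorithm must estimate it at an extremal prior of its own choosing. Then its worst-case error is at least $\frac14$, which is the error of always answering $\frac14$.

## 4. Discussion: Scope, Sharpness, and Open Problems

Under finitely many semialgebraic mass constraints with rational masses, the finite-support reduction of Salako and Muhammad (2026) and quantifier elimination solve a polynomial problem exactly. Every product-cell approximation to the problem in Theorem 2.8 is therefore solvable, and the values converge at a known rate. What cannot be done effectively is the passage to a limiting prior. Knowing the attractor does not help: all the mass lies on the explicit curve $p=0$, and it is the distribution along that curve that is uncomputable.

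Two features of the examples cannot be avoided. First, the extremal prior in Theorem 2.8 is not unique. If it were, the two bounds in Proposition 2.6(3) would coincide for every $R$, and it would be computable.

Second, a semialgebraic $C^1$ likelihood always gives a computable value in Theorem 2.7. If $V(L)>0$, this follows from Proposition 2.6(2). Otherwise some $\mathbb P_0\in\mathcal D$ is concentrated on the interior zeros of $L$, where $\nabla L=0$. Unless the value is $1$, some $\mathbb P\in\mathcal D$ has $\mathbb E_{\mathbb P}[L\mathbf 1_{A^c}]>0$. Add $s\mathbb P|_{A^c}$ to $\mathbb P_0$, and restore the marginals by rescaling $\mathbb P_0$ and moving its coordinates monotonically by $O(s)$. The moved part contributes $o(s)$ to $\mathbb E[L]$, so the value is $0$. This is a form of the brittleness described by Owhadi, Scovel and Sullivan (2015).

Our polynomials have large degree, and the theorems say nothing about typical objectives. We leave three questions open. Can the likelihood in Theorem 2.7 be continuous? Can the curve in Theorem 3.1 be replaced by finitely many line segments? Can extremal priors be uncomputable for the Value-at-Risk of a sum of three risks with semialgebraic distribution functions?

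## References

Ackerman, N. L., Freer, C. E. and Roy, D. M. (2019). On the computability of conditional probability. *J. ACM* 66(3), Article 23.

Altschuler, J. M. and Boix-Adserà, E. (2021). Hardness results for multimarginal optimal transport problems. *Discrete Optim.* 42. arXiv:2012.05398.

Ambrosio, L. and Pratelli, A. (2003). Existence and stability results in the $L^1$ theory of optimal transportation. *Lecture Notes in Math.* 1813, 123–160.

Basu, S., Pollack, R. and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Chaitin, G. J. (1975). A theory of program size formally identical to information theory. *J. ACM* 22, 329–340.

Chen, R. (2026). Universal linear images of entropy and rank cones. arXiv:2612.24922.

Côté, B. and Wang, R. (2026). The upper copula capacity. arXiv:2611.25237.

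Cozman, F. G. (1999). Calculation of posterior bounds given convex sets of prior probability measures and likelihood functions. *J. Comput. Graph. Statist.* 8, 824–838.

De Loera, J. A. and Onn, S. (2006). All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.* 17, 806–821.

Dinkelbach, W. (1967). On nonlinear fractional programming. *Management Sci.* 13, 492–498.

Hailperin, T. (1965). Best possible inequalities for the probability of a logical function of events. *Amer. Math. Monthly* 72, 343–359.

Hochman, M. and Meyerovitch, T. (2010). A characterization of the entropies of multidimensional shifts of finite type. *Ann. of Math.* 171, 2011–2038.

Kellerer, H. G. (1984). Duality theorems for marginal problems. *Z. Wahrsch. Verw. Gebiete* 67, 399–432.

Koiran, P., Cosnard, M. and Garzon, M. (1994). Computability with low-dimensional dynamical systems. *Theoret. Comput. Sci.* 132, 113–128.

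Lavine, M., Wasserman, L. and Wolpert, R. L. (1991). Bayesian inference with specified prior marginals. *J. Amer. Statist. Assoc.* 86, 964–971.

Lee, Y., Boche, H. and Kutyniok, G. (2023). Computability of optimizers. arXiv:2301.06148.

Li, H. and Liu, X. (2026). Turing universality, computability, and incompleteness in hypergraph Turán theory. arXiv:2609.04295.

Moore, C. (1990). Unpredictability and undecidability in dynamical systems. *Phys. Rev. Lett.* 64, 2354–2357.

Mula, O. and Nouy, A. (2022). Moment-SoS methods for optimal transport problems. arXiv:2211.10742.

Orden, A. (1956). The transhipment problem. *Management Sci.* 2, 276–285.

Owhadi, H., Scovel, C. and Sullivan, T. (2015). Brittleness of Bayesian inference under finite information in a continuous world. *Electron. J. Stat.* 9, 1–79.

Rogers, H. (1967). *Theory of Recursive Functions and Effective Computability*. McGraw-Hill.

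Salako, K. and Muhammad, R. T. (2026). Fixed-point characterisations of extremal distributions under partial distributional constraints. arXiv:2608.04315.

Specker, E. (1959). Der Satz vom Maximum in der rekursiven Analysis. In *Constructivity in Mathematics*, 254–265. North-Holland.

Taşkesen, B., Shafieezadeh-Abadeh, S., Kuhn, D. and Natarajan, K. (2022). Discrete optimal transport with independent marginals is #P-hard. arXiv:2203.01161.

Wagner, H. M. (1959). On a class of capacitated transportation problems. *Management Sci.* 5, 304–318.

Walley, P. (1991). *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall.

# Supplementary Material / Appendices

## Appendix A: Proof of Proposition 2.3

Put $\rho(x):=2C(1+x)^{-2}$ and

$$
\kappa(x):=\rho(x)-\rho(x+10)=\frac{40C(x+6)}{(1+x)^2(x+11)^2}\geqslant\frac{C}{(1+x)^3}.
$$

Let $e:v\to w$ carry the test $d$. Write $S:=S_d$, $O:=(0,\infty)\setminus S$ and $O_0:=O\cap(0,10)$. Delete $e$. Add four nodes $m_+,m_-,h_+,h_-$ with supplies $\kappa$, $-\kappa$, $\rho\mathbf 1_{O_0}$, $-\rho\mathbf 1_{O_0}$, and add the following arcs.

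| Arc | Map | Name of flow | Value used in Step 2 |
|---|---|---|---|
| $m_+\to h_-$ | identity | $\alpha$ | $\kappa\mathbf 1_O$ |
| $h_+\to m_-$ | identity | $\beta$ | $\kappa\mathbf 1_O$ |
| $m_+\to m_-$ | identity | $\gamma$ | $\kappa\mathbf 1_S-\psi_e$ |
| $v\to m_-$ | identity | $\xi$ | $\psi_e$ |
| $m_+\to w$ | $F_e$ on $J_e$ | $\zeta$ | $\psi_e$ |
| $h_-\to h_-$ | $x-10$ on $(10,\infty)$ | | $\rho\mathbf 1_{O\setminus O_0}$ |
| $h_+\to h_+$ | $x+10$ | | $\rho(\cdot+10)\mathbf 1_O$ |

Domains not shown are $(0,\infty)$. Doing this for every tested arc gives $\mathcal N'$. The map on flows sets $\psi_e:=\zeta\mathbf 1_S$.

**Step 1: the defect bound.** Let $\delta_1,\delta_2,\delta_3,\delta_4$ be the defects at $m_+,m_-,h_-,h_+$. The loops preserve $S$ and $O$, so they cancel when the balance at $h_\pm$ is integrated over either set. Telescoping gives $\int_O\kappa=\int_{O_0}\rho$. Hence

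$$
\int_S\alpha\leqslant\delta_3,\qquad\int_O(\kappa-\alpha)\leqslant\delta_3,\qquad\int_S\beta\leqslant\delta_4,\qquad\int_O(\kappa-\beta)\leqslant\delta_4 .
$$

We also have $\|\alpha+\gamma+\zeta-\kappa\|_1=\delta_1$, $\|\beta+\gamma+\xi-\kappa\|_1=\delta_2$ and $\gamma\geqslant0$. Therefore

$$
\int_O\zeta\leqslant\delta_1+\delta_3,\qquad\int_O\xi\leqslant\delta_2+\delta_4,\qquad\int_S|\xi-\zeta|\leqslant\sum_{i=1}^4\delta_i .
$$

Replacing both $\xi$ and $\zeta$ by $\zeta\mathbf 1_S$ thus changes the balances at $v$ and $w$ by at most $2\sum_i\delta_i$ in total. Summing over the tested arcs proves part 1.

**Step 2: extension of light flows.** If $\psi$ is $C$-light, then $\psi_e\leqslant\kappa\mathbf 1_S$. The entries in the last column are therefore non-negative and at most $\rho$. The nodes $m_\pm$ are balanced by inspection. The nodes $h_\pm$ are balanced because $\kappa+\rho(\cdot+10)=\rho$. The balances at $v$ and $w$ are unchanged. This proves part 2. ∎

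## Appendix B: Proof of Proposition 2.4

By Proposition 2.3 we may assume that there are no tests. It then suffices to prove (R1) with $2N$ in place of $4N$, and (R2) for exact flows with $\psi_{e^*}\leqslant1$ and all components at most $2C(1+x)^{-2}$. Call these flows *admissible*.

**Step 1: one source and one sink.** At every node change variable to $u=x/(1+x)\in(0,1)$. Defects are unchanged, and admissible flows have densities at most $2C$. Each arc becomes an increasing Möbius map, with rational coefficients, between rational subintervals $[a,b]$ and $[a',b']$ of $[0,1]$. Since the map is bounded there, it has no pole in $[a,b]$.

Let $\Lambda\in\mathbb Q$ be the total mass of the positive supply terms, which equals that of the negative terms. After adding two cancelling terms if necessary, $\Lambda>0$. Add a *source* with supply $\Lambda\mathbf 1_{(0,1)}$ and a *sink* with supply $-\Lambda\mathbf 1_{(0,1)}$.

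Cut the source into intervals, one for each positive term, whose supplies have the same masses as those terms. Join each interval to the node of its term by the increasing map that pushes the density $\Lambda$ onto the term. This is a Möbius map with rational coefficients, because each term has such a map as a primitive. Join the negative terms to the sink in the same way, and set all other supplies to zero.

The arcs leaving the source have disjoint domains. So the defect at the source is the sum of the $L^1$ distances between their pushed-forward flows and the terms they replace. The same holds at the sink. Forgetting the new arcs therefore does not increase the defect. Conversely, exact flows extend to exact flows.

**Step 2: subdivision.** Each node will have a *type*, which is a closed half-line. All nodes so far have type $[0,\infty)$. Let $k$ be an integer, to be fixed in Step 6. Replace the marked arc $v\to w$ by a path

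$$
v\to n_0\to n_1\to\dots\to n_{2k}\to w .
$$

The first map is $u\mapsto u/(1-u)$ on $(0,\frac12)$, the last is its inverse, and the $2k$ middle maps are the identity on $(0,1)$. The node $n_j$ has type $[0,\infty)$ for even $j$ and $(-\infty,1]$ for odd $j$.

Next replace every arc $F:[a,b]\to[a',b']$, other than these $2k$ middle arcs, by a path through three new nodes. If $F$ has no pole in $(-\infty,b]$, use the types and maps

$$
[0,\infty)\xrightarrow{\rm id}(-\infty,b]\xrightarrow{F}[a',\infty)\xrightarrow{\rm id}(-\infty,1]\xrightarrow{\rm id}[0,\infty).
$$

Otherwise the pole lies below $a$, and we use

$$
[0,\infty)\xrightarrow{\rm id}(-\infty,1]\xrightarrow{\rm id}[a,\infty)\xrightarrow{F}(-\infty,b']\xrightarrow{\rm id}[0,\infty).
$$

Call the resulting arcs *links*. No link is a loop, and no two links have the same tail and head.

Define the domain of a link to be the set of points in the type of its tail that are mapped into the type of its head. For an $F$-link this is exactly $[a,b]$, because $F$ is increasing on the whole type of the tail. For every link, the domain and image lie in $[0,1]$.

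A flow on the links gives a flow on the undivided arcs, by reading the $F$-link of each arc. For the marked arc we read the $F$-link of $v\to n_0$. By the triangle inequality along each path, the defect does not increase.

Conversely, an admissible flow extends to an exact flow on the links. The Möbius maps have derivatives bounded away from $0$ and $\infty$ on their domains. So one can compute an integer $\Gamma$, independent of $k$ and of the flow, with $\mathrm{out}_v\leqslant\Gamma$ at every node. At $n_1,\dots,n_{2k}$ the coordinate is the original $x$, and there $\mathrm{out}_v\leqslant1$.

**Step 3: the polynomial.** Let $q$ be the even polynomial with $q(0)=0$, $q(1)=1$ and $q''(s)$ proportional to $(1-s^2)^{2j}$. It has rational coefficients and increases strictly to infinity on $[0,\infty)$. On $[-1,1]$ we have $|q'|\leqslant\ell:=q'(1)$. As $j\to\infty$, $q'(s)/\ell\to1$ for each $s\in(0,1]$, so $1/\ell=\int_0^1q'/\ell\to1$. Fix $j$ with $\ell<1+\varepsilon$.

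Give each of $n_1,\dots,n_{2k}$ a *small block*, an interval of length $\ell$. Give every other node, except the source and sink, a *large block* of length $\Gamma\ell$. The total length $B$ of the large blocks does not depend on $k$. Put

$$
N:=2(B+\Lambda+k\ell).
$$

Fill $[0,N-\Lambda]$, from left to right, with:

- the large blocks;
- the blocks of $n_2,n_4,\dots,n_{2k}$;
- a gap of length $\Lambda$;
- the blocks of $n_{2k-1},\dots,n_3,n_1$;
- a gap of length $B$.

The source has block $[-\Lambda,0]$ and the sink has block $[N-\Lambda,N]$. Identify $K$ with $[-\Lambda,N-\Lambda]\times[0,N]$ through

$$
z=NX-\Lambda,\qquad z'=NY .
$$

If the block $I_v$ of a node has centre $z_v$, define its *chart* by

$$
\pi_v(z):=a+q\big(2(z-z_v)/|I_v|\big)\quad\text{or}\quad\pi_v(z):=b-q\big(2(z-z_v)/|I_v|\big),
$$

according as its type is $[a,\infty)$ or $(-\infty,b]$. For the source use $(z+\Lambda)/\Lambda$ instead, and for the sink use $(N-z')/\Lambda$. On the relevant coordinate range, every chart takes values in the type of its node. It takes values in $[0,1]$ only on the block of that node.

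For a link $e:v\to w$ with map $u\mapsto(\alpha u+\beta)/(\gamma u+\eta)$, put

$$
p_e(z,z'):=\big(\gamma\pi_v(z)+\eta\big)\pi_w(z')-\big(\alpha\pi_v(z)+\beta\big).
$$

The numerator and denominator of the map have no common zero. Thus $p_e=0$ exactly when the map sends $\pi_v(z)$ to $\pi_w(z')$. In that case $\pi_v(z)$ lies in the domain of the link, so the zero set $Z_e$ lies in $I_v\times I_w$.

Let $p$ be $(z-z')\prod_ep_e$, written in the coordinates of $K$ with denominators cleared. Then $Z$ is the union of the line $z=z'$ and the sets $Z_e$. These pieces overlap only on finitely many horizontal and vertical lines, which are null for every $\mathbb P\in\mathcal D$.

**Step 4: from priors to flows.** In the coordinates $(z,z')$, the measure $\mathbb Q:=N\mathbb P$ has Lebesgue marginals. Define the flow on a link $e:v\to w$ as the image of $\mathbb Q|_{Z_e}$ under $\pi_v(z)$. It is absolutely continuous, since $\pi_v$ is a nonconstant polynomial. Its push-forward along the link is the image of $\mathbb Q|_{Z_e}$ under $\pi_w(z')$.

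On a small or large block $I_v$, the two marginals of $\mathbb Q$ agree, and the line $z=z'$ contributes equally to both. Hence the defect at $v$ is at most

$$
\mathbb Q\big(\{z\in I_v\}\setminus Z\big)+\mathbb Q\big(\{z'\in I_v\}\setminus Z\big).
$$

The line $z=z'$ contributes nothing to the source or sink block. Their charts push Lebesgue measure to $\Lambda\mathbf 1_{(0,1)}$, so the same bound holds there. The total defect is at most $2N\mathbb P(K\setminus Z)$. Steps 2 and 1 now give a flow $\psi^{\mathbb P}$ satisfying (R1).

For a unit arc, let $v\to w$ be the link from which its flow is read. Then (R3) holds with $R_e$ the interior of $I_v\times I_w$ and $\chi_e=\pi_v/(1-\pi_v)$.

**Step 5: from flows to priors.** Extend an admissible flow to the links. For a link $v\to w$, draw $u$ according to its flow. Choose $z$ uniformly among the preimages of $u$ under $\pi_v$. Choose $z'$ uniformly among the preimages under $\pi_w$ of the image of $u$. This defines a finite measure on $Z_e$. Sum these measures over all links.

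On a small or large block $I_v$, exactness shows that both marginals of the sum have density

$$
\tfrac12\,\mathrm{out}_v(\pi_v(z))\,|\pi_v'(z)|\leqslant\|\mathrm{out}_v\|_\infty\,\ell/|I_v|\leqslant1 .
$$

On the source and sink blocks, the relevant marginal has density $1$. Place the missing mass on the line $z=z'$ and divide by $N$. This gives $\mathbb P\in\mathcal D_Z$ with the required flow, proving (R2).

**Step 6: the shape of the prior.** Let $\mathbb P\in\mathcal D_Z$. All nodes are balanced, so every link of the subdivided marked arc carries mass $\theta$.

The event $X\leqslant\frac12<Y$ says that $z$ lies to the left of the first gap and $z'$ lies to its right. The links in this event are those entering the sink and the $k$ links $n_{2j}\to n_{2j+1}$. Its probability is therefore $c_0+c_1\theta$, where $c_0:=\Lambda/N$ and $c_1:=k/N$.

If $\theta=0$, all mass with $z$ in a small block lies on $z=z'$. So $|X-Y|=\Lambda/N$ with probability at least $2k\ell/N$.

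The reflection $z\mapsto N-\Lambda-z$ exchanges the blocks of $n_{2j-1}$ and $n_{2j}$. Hence $|X+Y-1|\leqslant2\ell/N$ on the $2k-1$ links between small blocks. If $\theta=1$, these links have total probability $(2k-1)/N$.

As $k\to\infty$, we have $N\to\infty$, $2k\ell/N\to1$ and $2k/N\to1/\ell>1-\varepsilon$. A search finds $k$ for which (R4) and the bounds on $c_0,c_1$ hold. ∎

## Appendix C: Proof of Proposition 2.5

**Step 1: the network.** Call $1,2,4,8,\dots$ the *label positions*, and the other positive integers the *counter positions*. Let $\tau=\tau(\omega)$ be the first counter position whose digit is not $9$. It is finite a.e.

Let $T_0$ replace the digits at the earlier counter positions by $0$ and add $1$ to $\omega_\tau$. This is the odometer on the counter digits. It is a.e. a measure-preserving bijection, and it preserves $t$. Let $T_1$ be the identity.

Let $V_i$ be the set of $\omega$ for which the program, within $\lfloor\log_2\tau\rfloor$ steps, writes on list $i$ a prefix of the expansion of $t(\omega)$. Such a word has length at most $\lfloor\log_2\tau\rfloor$, so membership of $V_i$ is determined by $\omega_1,\dots,\omega_\tau$.

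In Step 2 we build machines $\mathsf M_0$ and $\mathsf M_1$. The machine $\mathsf M_i$ halts in a rejecting state if $\omega\in V_i$. Otherwise it halts in an accepting state with register $T_i\omega$.

The network consists of these two machines, an input node with supply $\mathbf 1_{(0,1)}$, and an output node with supply $-\mathbf 1_{(0,1)}$. Unit arcs join the input node to both starting states, and both accepting states to the output node. The arc into $\mathsf M_0$ is marked.

**Step 2: keeping the register small.** Each machine keeps a work block, delimited by markers, that ends at some cell $j$. All cells to the left of the block hold $0$. The block records $j$ in binary and the label digits among $\omega_1,\dots,\omega_j$. Initially $j=0$.

In the forward phase, the machine reads cell $j+1$, extends the block over that cell, and updates the record. It clears any cells vacated at the left end. Counter digits are discarded, except that $\omega_\tau$ is kept in the finite control. When $j=\tau$, it simulates the program for $\lfloor\log_2\tau\rfloor$ steps inside the block, and rejects if $\omega\in V_i$.

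Otherwise a backward phase runs through $j=\tau,\dots,1$. The machine determines digit $j$ of $T_i\omega$ from its record and control. It updates the record, shifts the block one cell to the left, and writes that digit in cell $j$. Finally it erases the block and accepts at cell $0$.

The head never passes cell $\tau$. All the bookkeeping uses at most $s_j:=c\log(j+2)$ cells, where $c$ is computable from the program. Thus $j-s_j\leqslant h\leqslant j+1$, and all cells to the left of $j-s_j$ hold $0$. It follows that $x\leqslant10^{s_j+2}$, and so

$$
(1+x)^3\,10^{-h}\leqslant8\cdot10^{4s_j+6-j}\leqslant C\tag{2}
$$

throughout the run, for a computable integer $C\geqslant8$.

**Step 3: (1) implies (3).** Take an exact flow. By the balance at the input node, $\mathsf M_0$ receives $a_0:=a$ and $\mathsf M_1$ receives $a_1:=1-a$. In particular, $0\leqslant a\leqslant1$.

Let $\mu$ be the total outflow from the nodes of $\mathsf M_i$, regarded as a finite measure on configurations. Let $\iota$ be $a_i$ placed at the starting state. Let $G$ be the one-step map, defined on non-halting configurations. The digit tests force the flow to follow $G$, so

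$$
\mu=\iota+G_\#\mu,\qquad\text{and hence}\qquad\mu\geqslant\sum_{n\geqslant0}G^n_\#\iota .
$$

The rejecting state has no outflow, so $a_i=0$ a.e. on $V_i$. The flow leaving the accepting state is then at least $(T_i)_\#a_i$. Comparing total masses in the first identity shows that this flow has mass $\int a_i$. It therefore equals $(T_i)_\#a_i$.

The balance at the output node now reads $a\circ T_0^{-1}+1-a=1$. So $a$ is $T_0$-invariant. Inputs that differ in finitely many counter digits lie on the same $T_0$-orbit. Kolmogorov's zero–one law, applied for each fixed label, gives $a=\bar a\circ t$ a.e.

Fix a label in $U_i$. Every input with this label and sufficiently large $\tau$ lies in $V_i$, and these inputs have positive conditional probability. Hence $\bar a=0$ a.e. on $U_0$ and $1-\bar a=0$ a.e. on $U_1$.

**Step 4: (3) implies (2).** Define $a_i$ and $\iota$ as above. Up to a null set, $V_i\subseteq t^{-1}(U_i)$, so $a_i$ is concentrated on inputs accepted by $\mathsf M_i$. Put $\mu:=\sum_nG^n_\#\iota$.

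A configuration on an accepting run determines the final register, and hence the input, since $T_i$ is injective. A halting run never repeats a configuration. So each configuration is visited at most once, by at most one accepted input.

On each decimal interval that fixes $\omega_1,\dots,\omega_\tau$, the register at a given time is an affine function of $\omega$ with slope $10^h$. By (2), the density of $\mu$ is therefore at most $10^{-h}\leqslant C(1+x)^{-3}$. In particular, $\mu$ is finite.

Use the restrictions of $\mu$ as the flows on the arcs leaving the nodes of $\mathsf M_i$. The machine nodes are balanced because $\mu=\iota+G_\#\mu$. The output node is balanced because $a$ is $T_0$-invariant. This is an exact $C$-light flow.

Finally, (2) trivially implies (1). ∎

## Appendix D: Proof of Proposition 2.6

We use effective cylindrical decomposition and quantifier elimination (Basu, Pollack and Roy, 2006). We also use the fact that $\dim(\overline S\setminus S)<\dim S$ for a nonempty semialgebraic set $S$ (Bochnak, Coste and Roy, 1998).

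Compute a cylindrical decomposition of $K$ such that $h$ is continuous on each cell. Its cells are open *bands*, graphs over open intervals, vertical segments and points. After refinement, each graph is horizontal or is $C^1$ with nowhere vanishing slope. Call graphs of the second kind *curves*. Only bands and curves can carry mass under a member of $\mathcal D$.

**Step 1: repairing marginals.** Let $\nu$ be a finite measure on $K$ with marginal densities $\nu_1,\nu_2$, and put $\Delta(\nu):=\|\nu_1-1\|_1+\|\nu_2-1\|_1$. By removing mass at most $\Delta(\nu)$, we can make both densities at most $1$. The remaining mass is at least $1-2\Delta(\nu)$. Adding the normalised product of the two deficits gives a member of $\mathcal D$. Hence, for a rational $H\geqslant\sup|h|$,

$$
V(h)\leqslant J(\nu):=\int h\,d\nu+3H\Delta(\nu).\tag{3}
$$

**Step 2: approximation from above.** Consider finite positive rational combinations of two kinds of measure: area on a closed dyadic square inside a band, and $dx$ on a compact piece of a curve with rational $x$-endpoints. For such $\nu$, the number $J(\nu)$ is a sum of integrals of bounded semialgebraic functions. It can be computed by counting dyadic cubes.

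Given $\mathbb P\in\mathcal D$, discard a small amount of mass so that the rest lies in compact subsets of the bands and curves. On each curve, approximate the $x$-density in $L^1$ by rational step functions. On each band, average over fine dyadic squares and round the weights.

Averaging replaces the marginal densities by their dyadic conditional expectations, which converge in $L^1$. The integrals of $h$ converge by continuity. So the infimum of $J$ over our enumerable family is $V(h)$.

**Step 3: approximation from below.** Let $V_m$ be the value of the transport problem on the $2^m\times2^m$ grid, where the cost of a cell is the infimum of $h$ on its closure. These numbers are computable, and $V_m\leqslant V(h)$.

Place the masses of an optimal table at points that come within $1/m$ of the cell infima. Along a subsequence, these measures converge weakly to some $\mathbb P\in\mathcal D$. If $h_*$ is the lower semicontinuous envelope of $h$, this gives $\sup_mV_m\geqslant\mathbb E_{\mathbb P}[h_*]$.

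On the bands, $h_*=h$. Apply the dimension inequality to the graph of $h$ over a band. At all but finitely many points of an adjacent curve, the set of cluster values of $h$ from that band is finite. This set is also a nested intersection of compact intervals, so it is a single point. Thus, outside a finite set, $h_*=\min(h,h^+,h^-)$ on each curve, where $h^\pm$ are the limits from above and below.

On each curve, move mass vertically by $0$, $s$ or $-s$, according to which of the three values is least. Discard any mass that leaves $K$, and call the result $\nu_s$. As $s\downarrow0$, continuity of translation in $L^1$ gives $\Delta(\nu_s)\to0$. Dominated convergence gives $\int h\,d\nu_s\to\mathbb E_{\mathbb P}[h_*]$. By (3), $\sup_mV_m=V(h)$. This proves part 1.

**Step 4: parts 2 and 3.** For rational $r>0$, we have $\phi^*<r$ if and only if $V(f-rg)<0$. These $r$ can be enumerated, so $\phi^*$ is upper semicomputable. If $V(g)>0$, then also $\phi^*>r$ if and only if $V(f-rg)>0$, so $\phi^*$ is computable.

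The set $\mathcal D$ is weakly compact, and $\mathbb P\mapsto\mathbb P(R)$ is continuous on it. Minimisers of $\mathbb E[\pm\mathbf 1_R+np^2]$ have $\mathbb E[p^2]\leqslant1/n$, so their limit points lie in $\mathcal D_Z$. Therefore

$$
\min_{\mathbb P\in\mathcal D_Z}\big(\pm\mathbb P(R)\big)=\sup_nV(\pm\mathbf 1_R+np^2),
$$

and part 3 follows from part 1. ∎

## Appendix E: Proof of Theorem 2.7

Proposition 2.6(2) shows that (1) implies (2). The values $0$ and $1$ arise from $A=\varnothing$ and $A=K$. So let $r\in(0,1)$, and let $r_n\downarrow r$ be a computable sequence of rationals.

**Step 1: the model.** Take a machine that, on input $\omega$, tests whether $0.\omega_1\ldots\omega_n>r_n$ for $n=1,2,\dots$. At the first success it restores its tape and halts at cell $0$. Thus it halts, with register $\omega$, exactly when $\omega>r$.

Add one node $v$, a unit arc $e_1$ from the halting state to $v$, and a marked unit arc $e_2$ from $v$ to the starting state. All supplies are zero. Apply Proposition 2.4 with $C=1$ and $\varepsilon=\frac12$.

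Choose an integer $m\geqslant4/(1-r)$. Put $A:=K\setminus(Z\cap R_{e_1})$ and

$$
L:=\begin{cases}1-\chi_{e_1}(X)&\text{on }Z\cap R_{e_1},\\ \chi_{e_2}(X)&\text{on }Z\cap R_{e_2},\\ 0&\text{on the rest of }Z,\\ m&\text{on }K\setminus Z.\end{cases}
$$

Dividing $L$ by $m$ gives a likelihood with values in $[0,1]$ and does not change the ratio.

**Step 2: the lower bound.** Let $\mathbb P\in\mathcal D$ be arbitrary. Write $\psi_i$ for the flow of $\psi^{\mathbb P}$ on $e_i$, and $\eta:=\mathbb P(K\setminus Z)$.

Let $W$ be the Borel set of configurations from which the machine never halts. All flow out of a point of $W$ follows an instruction and lands in $W$. The part of $\psi_2$ on $(0,r)$ also lands in $W$. Integrating $\mathrm{in}-\mathrm{out}$ over $W$ shows that the defects at the machine nodes sum to at least $\int_0^r\psi_2$. The defect at $v$ is $\|\psi_1-\psi_2\|_1$. By (R1),

$$
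\int_0^r\psi_2+\|\psi_1-\psi_2\|_1\leqslant4N\eta .
$$

Using (R3), we obtain

$$
\begin{aligned}
N\,\mathbb E_{\mathbb P}[L\mathbf 1_A-rL]&=(1-r)\int\omega\,\psi_2-r\int(1-\omega)\psi_1+(1-r)mN\eta\\
&=\int(\omega-r)\psi_2+r\int(1-\omega)(\psi_2-\psi_1)+(1-r)mN\eta\\
&\geqslant-4N\eta+(1-r)mN\eta\geqslant0 .
\end{aligned}
$$

Hence $\phi^*(L\mathbf 1_A,L)\geqslant r$.

**Step 3: the upper bound.** Let $r<r'<1$, and choose an irrational input in $(r,r')$. The machine halts on it after visiting finitely many cells. So it executes the same instructions on all inputs in some decimal interval $I\subseteq(r,r')$.

Send the density $c\mathbf 1_I$ once around the cycle formed by $e_2$, this run, and $e_1$. The resulting flow is exact, bounded and of bounded support. It is therefore $1$-light for small $c>0$.

By (R2) and (R3), some $\mathbb P\in\mathcal D_Z$ has $N\mathbb E_{\mathbb P}[L]=c|I|>0$ and $N\mathbb E_{\mathbb P}[L\mathbf 1_A]=c\int_I\omega\,d\omega$. The ratio is less than $r'$. Letting $r'\downarrow r$ completes the proof. ∎

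## Appendix F: Proof of Theorem 2.8

For $i=0,1$, let $H_i$ be the set of $n$ such that program $n$, on input $n$, halts with output $i$. These sets are disjoint and computably enumerable. No computable set $S$ contains $H_1$ and avoids $H_0$. Indeed, an index of the function $1-\mathbf 1_S$ could lie neither in $S$ nor outside it.

Let $I_n:=(10^{-n-1},\,2\cdot10^{-n-1})$ and $U_i:=\bigcup_{n\in H_i}I_n$. Apply Proposition 2.5, and then Proposition 2.4 with $\varepsilon=\frac12$, to obtain $p$ and $Z$.

The function $\bar a=\mathbf 1_{U_1}$ satisfies condition 3 of Proposition 2.5. By (R2), $\mathcal D_Z\neq\varnothing$. Since $g>0$, it follows that $\phi^*(p^2g,g)=0$ and that the extremal priors are exactly the members of $\mathcal D_Z$.

Suppose that some $\mathbb P\in\mathcal D_Z$ is computable. By (R1), $\psi^{\mathbb P}$ is exact, so $\psi^{\mathbb P}_{e^*}=\bar a\circ t$ with $\bar a$ as in Proposition 2.5. By (R3),

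$$
m_n:=\frac1{|I_n|}\int_{I_n}\bar a=\frac N{|I_n|}\,\mathbb P\Big(R_{e^*}\cap\big\{\chi_{e^*}(X)\in t^{-1}(I_n)\big\}\Big).
$$

Up to a null set, $t^{-1}(I_n)$ is a finite union of decimal intervals. The event on the right is therefore, up to a null set, a finite union of rectangles with algebraic corners that can be computed from $n$. The distribution function of $\mathbb P$ is $1$-Lipschitz in each variable. So we can compute a rational $\hat m_n$ with $|\hat m_n-m_n|<\frac14$.

Now $m_n=i$ for $n\in H_i$. Hence $\{n:\hat m_n>\frac12\}$ is a computable set that contains $H_1$ and avoids $H_0$. This is a contradiction. ∎

## Appendix G: Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* Necessity follows from Proposition 2.6(3).

For sufficiency, fix a positive rational $\varepsilon<\min(\alpha,\frac12-\beta)$. Propositions 2.5 and 2.4 compute numbers $c_0,c_1$ from the code of any program. For every program,

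$$
\alpha':=\frac{\alpha-c_0}{c_1},\qquad\beta':=\frac{\beta-c_0}{c_1}
$$

satisfy $0<\alpha'\leqslant\beta'<1$.

By Kleene's recursion theorem (Rogers, 1967), a program may use its own code. So there is a program that first computes its own $c_0$ and $c_1$. It then writes on list $1$ all decimal intervals with right endpoint below $\alpha'$, and on list $0$ all those with left endpoint above $\beta'$. The semicomputability of $\alpha$ and $\beta$ makes both lists enumerable. Up to null sets, $U_1=(0,\alpha')$ and $U_0=(\beta',1)$.

Let $p$ and $Z$ be obtained from this program. By (R1), (R2) and Proposition 2.5, as $\mathbb P$ ranges over $\mathcal D_Z$, the number $\theta=\int\bar a$ ranges over exactly $[\alpha',\beta']$. By (R4), $\mathbb P(X\leqslant\frac12<Y)$ ranges over exactly $[\alpha,\beta]$. ∎

*Proof of Theorem 3.2.* Given $n$, consider the program that runs program $n$ on input $n$. If that run halts with output $i\in\{0,1\}$, it writes all ten one-digit decimal intervals on list $i$. Otherwise it writes nothing. Propositions 2.5 and 2.4, with the given $\varepsilon$, compute a polynomial $p_n$ from $n$. Let $Z_n$ be its zero set.

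At most one list is nonempty, so $\mathcal D_{Z_n}\neq\varnothing$. Thus $\phi^*(p_n^2,1)=0$ for every $n$, and $\mathcal D_{Z_n}$ is the set of extremal priors.

If $n\in H_i$, every extremal prior has $\theta=i$. By (R4), $p_n^2$ is $\varepsilon$-comonotone for $n\in H_0$ and $\varepsilon$-countermonotone for $n\in H_1$. An algorithm as in the statement would therefore give a computable set that contains $H_1$ and avoids $H_0$. Appendix F shows that no such set exists. ∎
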